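\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sign}{sign}

\title{Unbreakable Inter-Layer Co-Adaptation:\\ Plain SGD Can Encrypt Its Own Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how severe the co-adaptation between a feature extractor and a classifier can become under ordinary training. We give a task on which joint SGD, applied to a randomly initialized ReLU network, reaches vanishing test error in polynomial time. If the extractor is then frozen and the classifier discarded, no efficient algorithm classifies the features better than chance, under a standard lattice assumption. This remains true when the algorithm is given the stored extractor and all the training data. In effect, SGD turns the extractor into a public key and the classifier into the secret key, although nothing in the initialization or the loss asks for secrecy. With a sine classifier the same happens on a linearly separable task. There we also prove that classifier anonymization (FOCA) yields point-like features, from which one labeled sample suffices for zero error.
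\end{abstract}

\section{Introduction}

A network that is trained end to end can depend on an agreement between its layers that is hard to rediscover. Yosinski et al.\ \cite{Yosinski} froze the lower layers of a trained network, retrained the upper layers on the same task, and often lost accuracy. They named the effect \emph{fragile co-adaptation}. Sato et al.\ \cite{Sato} attributed it to complicated feature distributions that suit one particular classifier. As a remedy they proposed Feature-extractor Optimization through Classifier Anonymization (FOCA), and they showed that FOCA features are point-like under an optimality hypothesis.

These works leave the nature of the obstacle open. A good classifier for the frozen features exists, and SGD has already found it once. One may therefore suspect that a larger classifier, more data or a better optimizer would always recover the lost accuracy. The same belief is at work whenever the failure of a probe is taken to show that a layer lacks some information.

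Known hardness results do not settle the matter. Many classifiers are cryptographically hard to learn \cite{KV,KS}, including a single periodic neuron \cite{SZB}, but there the hard instance is chosen by a reduction and is not the outcome of successful training. Cryptographic structure can be planted in a network by a trainer who tampers with its randomness or its weights \cite{GKVZ,BRV,Draguns}. SGD can emulate general learning algorithms if the architecture and the initial weights are built for that purpose \cite{AS}. Networks have also been trained explicitly for secrecy, without a security proof \cite{AA}. In a recent study of chains of thought, Karchmer \cite{Karchmer} contrasts deliberate encryption with emergent encryption, and regards it as unlikely that training would stumble onto a cryptographic function. To our knowledge, no earlier result shows that ordinary training from a random initialization produces a representation that the network can read and no efficient outsider can.

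We consider two questions:
a) \textit{Can joint optimization by plain SGD cause a co-adaptation that no efficient retraining can repair?}
b) \textit{Is there a setting in which this happens and classifier anonymization provably prevents it?}

The answer to the first question is yes, and the loss of accuracy can be total (Proposition~\ref{prop:main} in Section~\ref{sec:main}). The mechanism is aliasing. The label is a periodic function of one input coordinate, so the classifier learns an oscillating function of a random projection of the features. The extractor must then remove the influence of the irrelevant coordinates. It does so by moving each of their weights to the nearest multiple of the period, which is generally far from zero. The resulting columns lie on parallel hyperplanes whose normal is known only to the classifier. This is a variant of the ``Gaussian pancakes'' distribution \cite{DKS,BRST}. A feature is a message plus a random signed sum of such columns, which is the form of a ciphertext in the cryptosystems of Ajtai and Dwork \cite{AD} and Regev \cite{Regev}. The cryptographic design is theirs. Our contribution is to prove that SGD carries it out, and that the keys it produces are secure.

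The answer to the second question is also yes (Section~\ref{sec:foca}). For one task, architecture, loss and initial extractor, joint optimization can encrypt the features, whereas FOCA makes them point-like in logarithmically many iterations.

\section{Optimization Methods and Unbreakable Co-Adaptation}

In this section we recall the two training methods, define what it means for features to be encrypted, and introduce two tasks.

The feature dimension $d$ tends to infinity, and the input dimension is $m=\lceil d^{3/2}\rceil$. All inequalities are claimed for large $d$, and ``w.h.p.'' means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm, $\sigma(t)=\max(t,0)$, and $\{t\}\in[-\pi,\pi)$ for the residue of $t$ modulo $2\pi$. The matrix $G\in\R^{d\times m}$ has independent $N(0,1)$ entries and is independent of everything else. The exponents below are chosen for ease of checking and are far from optimized.

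\subsection{Joint Optimization and FOCA: a Review}

A task is a distribution of pairs $(x,y)\in\R^m\times\{\pm1\}$. The feature extractor is $x\mapsto Ax$ with $A\in\R^{d\times m}$. The classifier is a parametrized function $C:\R^d\to\R$, and the sample-wise loss is $\ell(yC(Ax))$.

\emph{Joint optimization} runs $T$ steps of SGD on all parameters simultaneously. Each step uses a fresh minibatch of size $B$, whose average we denote by $\hat\E_t$. The extractor and the classifier each have a constant step size. No noise or regularizer is added.

\emph{FOCA} \cite[Algorithm~1]{Sato} keeps no classifier between iterations. Each iteration draws a small batch, here one sample from each class, and minimizes the summed loss on it plus $\lambda$ times the squared norm of the classifier parameters. With this classifier held fixed, one SGD step on a fresh minibatch is applied to $A$.

\subsection{Encrypted Features}

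A trained extractor is stored in finite precision. Let $[A]$ be the entrywise rounding of $A$ to the grid $\tau\Z$, where $\tau=d^{-55}$. The stored extractor is $\hat A=[A_T]$, which has $O(\log d)$ bits per weight. The co-trained classifier $C_T$ and any competitor receive the same features $\hat Ax$. Let $\mathcal D$ be the list of all samples used in training.

An algorithm is \emph{efficient} if it is a randomized circuit of polynomial size. As usual, it receives real numbers to polynomially many bits. Two distributions are \emph{indistinguishable} if every efficient test has advantage $o(1)$.

\begin{definition}
A training procedure \emph{encrypts the features} if the following hold, where probabilities are over the training and a fresh sample $(x,y)$.
\begin{itemize}
\item[\textup{(E1)}] $\Pr\big(yC_T(\hat Ax)>0\big)=1-o(1)$.
\item[\textup{(E2)}] $(\hat A,\mathcal D)$ is indistinguishable from $([G],\mathcal D)$.
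\item[\textup{(E3)}] $\Pr\big(\mathcal B(\hat A,\mathcal D,\hat Ax)=y\big)\le\frac12+o(1)$ for every efficient $\mathcal B$.
\end{itemize}
\end{definition}

Property (E2) says that the trained extractor looks untrained. Property (E3) covers retraining a classifier of any polynomial size, by any efficient method, on the original data or on new data. We use the standard hardness assumption for continuous learning with errors (CLWE).

\begin{assumption}\label{ass}
Fix $c>0$, and let $s$ be uniform on the sphere of radius $\sqrt{8\pi n}$ in $\R^n$. Polynomially many samples $(g,\{\ip sg+e\})$, with $g\sim N(0,I_n)$ and $e\sim N(0,n^{-2c})$, are indistinguishable from samples whose second entry is uniform and independent of $g$.
\end{assumption}

After rescaling, this is CLWE with frequency $2\sqrt n$ and inverse-polynomial noise. Bruna et al.\ \cite[Theorem~3.1 and its corollary]{BRST} give a polynomial-time quantum reduction to this problem from worst-case GapSVP and SIVP with polynomial approximation factors. The assumption therefore holds if those problems are hard for polynomial-size quantum circuits. Classical reductions from LWE to CLWE are given in \cite{GVV}.

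\subsection{Two Tasks}

Both tasks contain a vector $z=(z_2,\dots,z_m)$ of irrelevant inputs. To draw it, choose $p$ uniformly from $[0,1/3]$. Then let each $z_j$ independently be $0$ with probability $1-p$ and a uniform sign otherwise. Mixtures of sparse and dense inputs are known to help gradient methods \cite{ACL}, and the mixture plays that role here.

\textbf{Periodic task.} Put $\omega=d^{50}$, $\gamma=2\pi d+\pi/2$ and $\alpha=\gamma/\omega$. Let $\xi$ be independent of $z$ with density $\rho(\xi)|\cos\omega\xi|/Z$, where $\rho$ is the standard normal density and $Z\in[1/2,1]$ normalizes. Then
\[
x=(\xi,\alpha z),\qquad y=\sign\cos\omega\xi .
\]

\textbf{Linear task.} The label $y$ is a uniform sign independent of $z$, and $x=(y,z)$.

Neither task contains a secret. Both can be sampled efficiently, and the label is a known function of the first input coordinate.

\section{Mathematical Property of Joint Optimization}\label{sec:main}

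We prove that joint optimization of a ReLU network encrypts the features of the periodic task. Four lemmas come first. They concern the irrelevant inputs, the information carried by random features, the security of aliased weights, and the forces that act during training.

\begin{lemma}\label{lem:pi}
For $\phi=(\phi_2,\dots,\phi_m)$ let $\Pi(\phi)=\E\cos\ip\phi z$. Then $\partial_j\Pi=-\Pi_j\sin\phi_j$ for functions $\Pi_j$ that satisfy
\[
d^{-4}\le\Pi_j(\phi)\le\Pi(\phi)\le1\qquad\text{for all }\phi .
\]
\end{lemma}

\begin{proof}
We have $\Pi=\E_p\prod_i(1-p+p\cos\phi_i)$, so $\Pi_j=\E_p\big[p\prod_{i\ne j}(1-p+p\cos\phi_i)\big]$. Each factor is at least $1-2p\ge p$. Hence $\Pi_j\le\Pi$, and
\[
\Pi_j\ge3\int_0^{1/(4m)}p(1-2p)^m\,dp\ge\frac{3}{64m^2}\ge d^{-4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
In either task, no function of $([G],[G]x)$ equals $y$ with probability more than $\frac12+o(1)$.
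\end{lemma}

\begin{proof}
Consider the linear task, and condition on the support $J\ni1$ of $x$. The vector $Y=[G]x/\tau$ has $d$ integer coordinates with polynomially bounded second moments, so its entropy is $O(d\log d)$. The signs $x_j$, $j\in J$, are independent of each other and of $G$. Therefore
\[
\sum_{j\in J}I(x_j;Y\mid[G])\le I(x;Y\mid[G])=O(d\log d).
\]
The terms on the left are equal, because the columns of $[G]$ are i.i.d. By Pinsker's inequality, the advantage in predicting $y=x_1$ is $O(\sqrt{d\log d/|J|})$. Since $\E[1/|J|\mid p]\le1/(mp)$ and $\E p^{-1/2}<\infty$, the average advantage is $O(\sqrt{d\log d/m})=o(1)$.

For the periodic task, let $\xi'$ have density proportional to $\rho(\xi')|\sin\omega\xi'|$, and let $\varsigma$ be an independent uniform sign. Recall that $\omega\alpha\equiv\pi/2$ modulo $2\pi$. The density of $\xi'+\alpha\varsigma$ is thus proportional to $(\rho(\xi-\alpha)+\rho(\xi+\alpha))|\cos\omega\xi|$. At a cost of $O(\alpha)$ in total variation we may take $\xi=\xi'+\alpha\varsigma$. Then
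\[
y=-\varsigma\,\sign\sin\omega\xi',\qquad [G]x=\xi'[G]e_1+\alpha[G](\varsigma,z).
\]
Given $\xi'$, this is the linear task with label $\varsigma$.
\end{proof}

We next describe the matrices that SGD will produce. Call a random pair $(\kappa,a_1)\in\R^d\times\R^d$ \emph{admissible} if it has the following properties.
\begin{itemize}
\item It can be sampled efficiently, and its law is unchanged when one orthogonal map is applied to both vectors.
\item The law of $a_1$ is within $o(1)$ of $N(0,I_d)$ in total variation.
\item W.h.p.\ $|\kappa|\ge\sqrt d/2$ and $|\ip\kappa{a_1}|\le|\kappa||a_1|/2$.
\end{itemize}
Let $g_2,\dots,g_m\sim N(0,I_d)$ be independent of each other and of the pair. The \emph{aliased matrix} $A^\star$ with key $\kappa$ has first column $a_1$ and further columns
\begin{equation}\label{eq:alias}
g_j-\{\ip\kappa{g_j}\}\,\frac{\kappa}{|\kappa|^2},\qquad j=2,\dots,m .
\end{equation}
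We will use the following bound several times. If $X$ is Gaussian with any mean and with variance at least $1/2$, then
\begin{equation}\label{eq:wrap}
\Pr\big(\mathrm{dist}(X,P\Z)\le\epsilon\big)\le2\epsilon(1+1/P).
\end{equation}
It holds because the density is unimodal and at most $1$, so its sum over any coset of $P\Z$ is at most $1+1/P$.

\begin{lemma}\label{lem:key}
Let $A^\star$ be the aliased matrix of an admissible pair, and let it be independent of $\mathcal D$. Suppose that w.h.p.\ every entry of $A_T-A^\star$ is at most $d^{-60}$ in absolute value. Then, under Assumption~\ref{ass}, \textup{(E2)} and \textup{(E3)} hold for either task.
\end{lemma}

\begin{proof}
\emph{Rounding is stable.} The direction of $\kappa$ is uniform, so w.h.p.\ $\kappa_i^2\le|\kappa|^2/2$ for all $i$. Given $\kappa$, the $i$-th entry of \eqref{eq:alias} is an $N(0,1-\kappa_i^2/|\kappa|^2)$ variable plus an independent one. The first column is nearly Gaussian. By \eqref{eq:wrap}, the probability that some entry of $A^\star$ lies within $d^{-60}$ of a rounding boundary is $O(dm\cdot d^{-5})+o(1)=o(1)$. In particular $\hat A=[A^\star]$ w.h.p.

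It now suffices to show that $[A^\star]$ is indistinguishable from $[G]$. Indeed, a test can sample $\mathcal D$ and $(x,y)$ by itself. This gives (E2), and together with Lemma~\ref{lem:hide} it gives (E3).

\emph{The reduction.} We hide a short CLWE secret in a long key that is otherwise known. Take $n=\lceil d^{1/4}\rceil$ and $c=248$ in Assumption~\ref{ass}, so the noise has standard deviation at most $d^{-62}$. Given samples $(g_j,\zeta_j)$, $j=2,\dots,m$, extend each $g_j$ to $\R^d$ by fresh Gaussian coordinates. Regard $s$ as extended by zeros.

Draw a pair $(\kappa',a_1')$ from the admissible law, and ignore the event of probability $o(1)$ that its two inequalities fail. Choose $v$ and $a_1$ in the span of the last two coordinates with
\[
|v|^2=|\kappa'|^2-8\pi n,\qquad|a_1|=|a_1'|,\qquad\ip v{a_1}=\ip{\kappa'}{a_1'} .
\]
This is possible because $|v|\ge|\kappa'|/2$. Put $t_j=\{\zeta_j+\ip v{g_j}\}$ and form the matrix with columns $a_1$ and $g_j-t_jv/|v|^2$. Multiply it by a Haar orthogonal matrix $Q$, round, and output the result.

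\emph{CLWE samples.} Let $\kappa=s+v$. The pairs $(\kappa,a_1)$ and $(\kappa',a_1')$ have the same Gram matrix, so $(Q\kappa,Qa_1)$ has the admissible law. Suppose first that the noise is zero, so that $t_j=\{\ip\kappa{g_j}\}$. Our $j$-th column then differs from \eqref{eq:alias} by $-t_ju$, where
\[
u=\frac v{|v|^2}-\frac\kappa{|\kappa|^2},\qquad\ip u\kappa=0,\qquad|u|^2=\frac{8\pi n}{|v|^2|\kappa|^2}=O(n/d^2).
\]
The component of $g_j$ orthogonal to $\kappa$ is a standard Gaussian independent of $\ip\kappa{g_j}$. Shifting these components changes the law of the matrix by at most $\pi\sqrt m\,|u|=O(d^{-1/8})$ in total variation. Before rounding, the output is therefore within $o(1)$ of $A^\star$ in law.

Now restore the noise. W.h.p.\ every noise term is at most $d^{-61}$. By \eqref{eq:wrap}, w.h.p.\ no $\ip\kappa{g_j}$ lies within $d^{-61}$ of $\pi+2\pi\Z$. Each column then moves by at most $d^{-60}$, which w.h.p.\ does not affect the rounding. So the output is within $o(1)$ of $[A^\star]$ in law.

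\emph{Uniform samples.} Here the $t_j$ are uniform on $[-\pi,\pi)$ and independent of everything else. Given $v$ and $a_1$, the $\chi^2$-divergence of one column from $N(0,I_d)$ satisfies
\[
1+\chi^2=\E\,e^{tt'/|v|^2}\le\cosh(\pi^2/|v|^2)=1+O(d^{-2}),
\]
where $t,t'$ are independent and uniform. The divergence of all $m-1$ columns is $O(m/d^2)=o(1)$. Also $Qa_1$ has the law of $a_1'$. So the output is within $o(1)$ of $[G]$ in law.

A test that separates $[A^\star]$ from $[G]$ would thus contradict Assumption~\ref{ass}.
\end{proof}

The last lemma concerns the periodic task. Let $L=\log d$, and for $\theta,\theta'\in\R^m$ define
\begin{gather*}
S(\theta,b)=\E\big[y\,\sigma(b-\ip\theta x)\big],\qquad
\Lambda_\theta(u)=\frac1{2L}\int_{-L}^LS(\theta,b)\,\sigma(b-u)\,db,\\
\mathcal K(\theta,\theta')=\frac1{2L}\int_{-L}^LS(\theta,b)S(\theta',b)\,db=\E\big[y\,\Lambda_{\theta'}(\ip\theta x)\big].
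\end{gather*}
One gradient step at $\theta'$ adds a multiple of $\Lambda_{\theta'}$ to a wide output layer. The gradient $\nabla_\theta\mathcal K$ is the force that this addition later exerts on the extractor. Given a number $a\in[1/L,L^{1/4}]$, we use the coordinates
\begin{equation}\label{eq:coord}
\nu=\omega(\theta_1/a-1),\qquad\phi_j=\gamma\theta_j/a\quad(j\ge2).
\end{equation}
Put $\delta=d^{-38}$ and $\Omega=\{\theta:|\nu|\le\delta,\ \|\phi\|_1\le d^3\}$.

\begin{lemma}\label{lem:kernel}
Let $\mathcal K_0=a^3/(8\sqrt\pi LZ^2\omega^4)$ and $\Lambda_0=a^3/(\sqrt{8\pi}LZ\omega^4)$. Uniformly in $a$, in $\theta,\theta'\in\Omega$ and in $|av|\le L$,
\begin{align}
\partial_\nu\mathcal K(\theta,\theta')/\mathcal K_0&=-\tfrac12\Pi(\phi)\Pi(\phi')(\nu-\nu')+O(d^{-47}),\label{eq:fnu}\\
\partial_{\phi_j}\mathcal K(\theta,\theta')/\mathcal K_0&=-\Pi(\phi')\Pi_j(\phi)\sin\phi_j+O(d^{-76}),\label{eq:fphi}\\
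\Lambda_\theta(av)/\Lambda_0&=\Pi(\phi)\,e^{-v^2/2}\cos\omega v+O(d^{-38}).\label{eq:link}
\end{align}
\end{lemma}

\begin{proof}
Write $\doteq$ for equality up to an error smaller than every inverse power of $d$. Let $r=1+\nu/\omega$ and $U=\ip\theta x/a=r\xi+\ip\phi z/\omega$. Direct integration gives
\begin{equation}\label{eq:M}
M_\theta(q):=\E[ye^{iqU}]=\frac{e^{-(rq-\omega)^2/2}+e^{-(rq+\omega)^2/2}}{2Z}\,\Pi(q\phi/\omega).
\end{equation}
On $[0,\omega/2]$ this function and its first four derivatives are $\doteq0$. In particular $\E[yU^k]\doteq0$ for $0\le k\le3$. The event $|aU|>L$ requires $|\xi|>L^{3/4}/2$, so it contributes $\doteq0$ to all expectations below.

We use two elementary identities. For $|u|,|u'|\le L$ with mean $\bar u$, and for real $t$,
\begin{gather*}
\int_{-L}^L\sigma(b-u)\sigma(b-u')\,db=\frac{|u-u'|^3}{12}+\frac{(L-\bar u)^3}3-\frac{(u-u')^2(L-\bar u)}4,\\
\frac{|t|^3}{12}=\frac1\pi\int_0^\infty\frac{\cos qt-1+q^2t^2/2}{q^4}\,dq .
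\end{gather*}
Take $u=av$, $u'=aU$ and $t=v-U$, multiply by $y$, and average. The two polynomial terms in the first identity contribute $\doteq0$. The numerator in the second becomes $M_\theta(q)\cos qv$ minus its Taylor polynomial of degree three at $q=0$. By Taylor's theorem the range $q\le\omega/2$ contributes $\doteq0$. In the remaining range the Taylor polynomial contributes $\doteq0$, and by \eqref{eq:M} only $|q-\omega|\le L$ matters.

Put $q=\omega+\zeta$, $\bar q=q/\omega$ and $W_\theta(\zeta)=e^{-(\zeta+\nu\bar q)^2/2}\,\Pi(\bar q\phi)$. We have shown that
\begin{equation}\label{eq:linkint}
\Lambda_\theta(av)\doteq\frac{\Lambda_0}{\sqrt{2\pi}}\int_{-L}^LW_\theta(\zeta)\,\bar q^{-4}\cos\big((\omega+\zeta)v\big)\,d\zeta .
\end{equation}
The same argument applies after one differentiation in $v$. Insert \eqref{eq:linkint}, written for $\theta'$, into $\E[y\Lambda_{\theta'}(\ip\theta x)]$ and use \eqref{eq:M} again. This gives
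\begin{equation}\label{eq:Kint}
\mathcal K(\theta,\theta')\doteq\frac{\mathcal K_0}{\sqrt\pi}\int_{-L}^LW_\theta(\zeta)W_{\theta'}(\zeta)\,\bar q^{-4}\,d\zeta,
\end{equation}
together with the corresponding relation for the gradients in $\theta$.

It remains to expand. The $k$-th derivatives in $\bar q$ of $\Pi(\bar q\phi)$ and $(\partial_j\Pi)(\bar q\phi)$ are at most $d^{3k}$. Moreover $\bar q-1=\zeta/\omega$ and $d^3/\omega=d^{-47}\le\delta$. Hence $W_\theta\bar q^{-4}=e^{-\zeta^2/2}\big(\Pi(\phi)+O((1+|\zeta|)\delta)\big)$, and \eqref{eq:link} follows from \eqref{eq:linkint}.

The Gaussian factors in \eqref{eq:Kint} multiply to
\[
e^{-\zeta^2}\big(1-\zeta(\nu+\nu')+O((1+\zeta^2)\delta^2)\big).
\]
After differentiation in $\phi_j$, the remaining factor is
\[
H(\bar q)=\bar q^{-3}(\partial_j\Pi)(\bar q\phi)\,\Pi(\bar q\phi')=H(1)+H'(1)\zeta/\omega+O(\zeta^2\delta^2),
\]
with $H'(1)/\omega=O(\delta)$. The terms linear in $\zeta$ integrate to zero. What is left is $H(1)+O(\delta^2)$, which is \eqref{eq:fphi}. After differentiation in $\nu$, the integrand is
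\[
-e^{-\zeta^2}\Big[\big(\zeta+\nu-\zeta^2(\nu+\nu')\big)\Pi(\phi)\Pi(\phi')+O\big((1+|\zeta|^3)d^{-47}\big)\Big].
\]
The density $e^{-\zeta^2}/\sqrt\pi$ has mean $0$ and variance $1/2$, which yields \eqref{eq:fnu}.
\end{proof}

We can now state the conditions of the main result.

\medskip
\textbf{(C1)} The data come from the periodic task.

\textbf{(C2)} The classifier is $C(f)=\frac1N\sum_{i=1}^Nc_i\,\sigma(b_i-\ip wf)$. This is a single-index ReLU network of the kind studied by Bietti et al.\ \cite{BBSS}.

\textbf{(C3)} Initially $A_{ij}\sim N(0,1)$, $w\sim N(0,I_d/d)$ and $b_i\sim\mathrm{Unif}[-L,L]$, all independently, and $c_i=0$.

\textbf{(C4)} The loss $\ell$ is $C^2$ near $0$, with $\ell'(0)=-1$. Up to scaling, this includes the logistic, hinge and squared losses.

\textbf{(C5)} Joint optimization runs for $T=\omega^3$ steps with $B=N^2$. The step size is $1$ for $(w,b,c)$ and $\eta N$ for $A$, where $\eta=1/(d\omega)$.

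\begin{proposition}\label{prop:main}
Suppose that Assumption~\ref{ass} and \textup{(C1)--(C5)} hold, with $N=d^K$ for a sufficiently large constant $K$. Then joint optimization runs in polynomial time and encrypts the features. In particular, the co-trained classifier has test error $o(1)$, while every efficiently retrained classifier has test error at least $\frac12-o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the key.} Let $g_1,\dots,g_m$ be the columns of $A_0$, and put
\[
a=\ip{w_0}{g_1},\qquad\kappa=\gamma w_0/a .
\]
W.h.p.\ $|w_0|\in[1/2,2]$, $|a|\in[1/L,L^{1/4}]$ and $\max_j|\ip{w_0}{g_j}|\le L$. It follows that $(\kappa,g_1)$ is admissible. Its aliased matrix $A^\star$ depends only on the initialization.

We may assume $a>0$. Indeed, the task is invariant under $x\mapsto-x$. Negating $A_0$ and all inputs negates $A_t$ and $A^\star$ and leaves the classifier unchanged.

Let $\theta^{(t)}=A_t^\top w_t$, with coordinates $(\nu_t,\phi^{(t)})$ as in \eqref{eq:coord}. Then $\nu_0=0$ and $\phi^{(0)}_j=\ip\kappa{g_j}$. Let $\phi^\star$ be the point of $2\pi\Z^{m-1}$ nearest to $\phi^{(0)}$, and put $\psi^{(t)}=\phi^{(t)}-\phi^\star$. By \eqref{eq:wrap}, the condition
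\begin{equation}\label{eq:inv}
|\nu_t|\le\delta,\qquad\|\psi^{(t)}\|_\infty\le\pi-d^{-2}
\end{equation}
holds w.h.p.\ at $t=0$. It implies $\theta^{(t)}\in\Omega$, since $m(\gamma L^2+2\pi)\le d^3$. In Steps 2--4 we suppose that \eqref{eq:inv} holds up to time $t$, and we show that it holds at time $t+1$.

\emph{Step 2: the population recursion.} Put $\tilde c_i=Nc_i$ and $\Psi_t(u)=\frac1N\sum_i\tilde c_{i,t}\,\sigma(b_{i,t}-u)$, so that $C_t(f)=\Psi_t(\ip{w_t}f)/N$. The updates are
\begin{gather*}
\tilde c_{i,t+1}=\tilde c_{i,t}+\hat\E_t\big[-\ell'\,y\,\sigma(b_{i,t}-\ip{\theta^{(t)}}x)\big],\\
A_{t+1}=A_t+\eta\,w_t\Gamma_t^\top,\qquad w_{t+1}=w_t+A_t\Gamma_t/N,\qquad
\Gamma_t=\hat\E_t\big[-\ell'\,y\,\Psi_t'(\ip{\theta^{(t)}}x)\,x\big],
\end{gather*}
and $b_i$ moves by at most $|\tilde c_{i,t}|\max|\ell'|/N^2$.

Let $\poly$ denote a bound $d^{O(1)}$ whose exponent does not depend on $K$. W.h.p.\ all training inputs have $|\xi|\le d$. As long as $|w|\le3$, $|b_i|\le L+1$ and $|\ell'|\le2$ on the samples seen, the quantities $\tilde c$, $\Gamma$ and $A$ are at most $\poly$. The outputs and the total displacements of $w$ and $b_i$ are then at most $\poly/N$. For large $K$ these bounds therefore persist by induction, and $-\ell'=1+O(\poly/N)$.

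Write $\approx$ for equality up to $\poly\cdot N^{-1/3}$. Replace $-\ell'$ by $1$ in the $T(N+m)$ scalar minibatch averages above. Given the past, each has variance at most $\poly/N^2$. By Chebyshev's inequality and a union bound, all of them are within $N^{-1/3}$ of their conditional means, except with probability $\poly\cdot N^{-1/3}$.

The functions $S$ and $\nabla_\theta S=-\E[yx\mathbf 1_{\ip\theta x<b}]$ are $\poly$-Lipschitz in $b$, because $(1+|\xi|)\rho(\xi)$ is bounded and $\theta_1\ge1/(2L)$. Hence
\[
\tilde c_{i,t}\approx\sum_{s<t}S(\theta^{(s)},b_{i,0}),\qquad
\Gamma_t\approx\frac1N\sum_i\tilde c_{i,t}\nabla_\theta S(\theta^{(t)},b_{i,0}).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the $b_{i,0}$ is w.h.p.\ within $N^{-1/3}$ of the uniform one. Integration by parts then replaces the average over $i$ by an integral, for all $\poly$-Lipschitz functions at once. We obtain, for $|u|\le L$,
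\begin{gather}
\theta^{(t+1)}\approx\theta^{(t)}+\eta|w_0|^2\sum_{s<t}\nabla_\theta\mathcal K(\theta^{(t)},\theta^{(s)}),\label{eq:rec}\\
\Psi_t(u)\approx\sum_{s<t}\Lambda_{\theta^{(s)}}(u),\qquad
A_t\approx A_0+\frac{w_0(\theta^{(t)}-\theta^{(0)})^\top}{|w_0|^2}.\label{eq:state}
\end{gather}
The last relation holds because $A_t-A_0\approx\eta w_0\sum_{s<t}\Gamma_s^\top$ and $\theta^{(t)}-\theta^{(0)}\approx\eta|w_0|^2\sum_{s<t}\Gamma_s$. We choose $K$ so large that the errors in $\approx$ are absorbed by the error terms below.

Let $h=\eta|w_0|^2\mathcal K_0\omega^2/a^2$. Then
\[
hT=\frac{|w_0|^2a}{8\sqrt\pi LZ^2d}\in[d^{-2},1].
\]
In the coordinates \eqref{eq:coord}, the recursion \eqref{eq:rec} adds to $\nu_t$ the sum over $s<t$ of $h$ times \eqref{eq:fnu}. It adds to $\phi^{(t)}_j$ the sum over $s<t$ of $h\alpha^2$ times \eqref{eq:fphi}. The first step changes only the output weights, so we take $t\ge1$.

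\emph{Step 3: the relevant weight is pinned.} Put
\[
P_t=\Pi(\phi^{(t)}),\qquad\Sigma_t=\sum_{s<t}P_s,\qquad\bar\nu_t=\frac1{\Sigma_t}\sum_{s<t}P_s\nu_s,\qquad D_t=\nu_t-\bar\nu_t .
\]
Lemma~\ref{lem:pi} gives $P_t\ge d^{-4}$ and $td^{-4}\le\Sigma_t\le t$. By \eqref{eq:fnu},
\[
\nu_{t+1}=\nu_t-\beta_t(D_t+\epsilon_t),\qquad\beta_t=\tfrac12hP_t\Sigma_t\le\tfrac12,\qquad|\epsilon_t|\le\bar\epsilon=O(d^{-39}).
\]
Also $\bar\nu_{t+1}=\bar\nu_t+(P_t/\Sigma_{t+1})D_t$. Subtracting,
\[
D_{t+1}=(1-\beta_t-P_t/\Sigma_{t+1})D_t-\beta_t\epsilon_t .
\]
The coefficient of $D_t$ has absolute value at most $1-\beta_t$, and $D_1=0$. So $|D_s|\le\bar\epsilon$ for all $1\le s\le t+1$. Since $P_s/\Sigma_{s+1}\le\log(\Sigma_{s+1}/\Sigma_s)$, we conclude that
\[
|\nu_{t+1}|\le|D_{t+1}|+|\bar\nu_{t+1}|\le\bar\epsilon\big(1+\log(Td^4)\big)\le\delta .
\]

\emph{Step 4: the irrelevant weights alias.} Fix $j\ge2$ and write $\psi_t$ for $\psi^{(t)}_j$. Under \eqref{eq:inv} the ratio $\sin\psi_t/\psi_t$, read as $1$ at zero, lies in $[d^{-2}/\pi,1]$. By \eqref{eq:fphi} and Lemma~\ref{lem:pi},
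\[
\psi_{t+1}=\psi_t-\beta_t'(\psi_t+\epsilon_t'),\qquad
\beta_t'=h\alpha^2\Sigma_t\,\Pi_j(\phi^{(t)})\frac{\sin\psi_t}{\psi_t}\in\Big[\frac{h\alpha^2t}{\pi d^{10}},\,1\Big],
\]
where $|\epsilon_t'|\le\bar\epsilon'=O(d^{-66})$. Hence
\[
|\psi_{t+1}|-\bar\epsilon'\le(1-\beta_t')(|\psi_t|-\bar\epsilon').
\]
This preserves \eqref{eq:inv}, which completes the induction. Moreover $\alpha^2T=\gamma^2\omega\ge d^{52}$, so $\sum_{t<T}\beta_t'\ge d$. Therefore $\|\psi^{(T)}\|_\infty\le d^{-65}$.

\emph{Step 5: conclusion.} Let $\theta^\star$ have coordinates $(0,\phi^\star)$. Comparison with \eqref{eq:alias} shows that
\[
A^\star=A_0+w_0(\theta^\star-\theta^{(0)})^\top/|w_0|^2 .
\]
Steps 3 and 4 give $\|\theta^{(T)}-\theta^\star\|_\infty\le d^{-65}$. By \eqref{eq:state}, all entries of $A_T-A^\star$ are at most $d^{-60}$. Lemma~\ref{lem:key} now yields (E2) and (E3).

For (E1), a test input w.h.p.\ satisfies $|\xi|\le\sqrt L$ and $|\cos\omega\xi|\ge1/d$. Let $v=\ip{w_T}{\hat Ax}/a$. Rounding $A_T$ changes $\omega v$ by at most $\omega L|w_T|\sqrt d\,\tau\|x\|_1\le d^{-4}$. Since $z$ has integer entries,
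\[
\omega v=(\omega+\nu_T)\xi+\ip{\phi^{(T)}}z+O(d^{-4})\equiv\omega\xi+O(d^{-4})\pmod{2\pi}.
\]
The first equality also gives $|v|\le\sqrt L+1$, so $|av|\le L$ and $e^{-v^2/2}\ge1/d$. By \eqref{eq:state} and \eqref{eq:link},
\[
y\Psi_T(av)=\Lambda_0\Sigma_T\big(e^{-v^2/2}\,y\cos\omega v+O(d^{-34})\big)\ge\Lambda_0\Sigma_T\big(\tfrac12d^{-2}-O(d^{-34})\big)>0 .\qedhere
\]
\end{proof}

The adaptation in this proof goes in both directions. The output layer starts at zero and learns an oscillation whose period is set by the extractor. The extractor in turn aligns its columns with that period, along the classifier's random direction $w_0$. Assumption~\ref{ass} enters only through Lemma~\ref{lem:key}. The convergence to $A^\star$ and property (E1) are unconditional.

\section{Comparison with Classifier Anonymization}\label{sec:foca}

\textbf{Motivation.} A linear extractor cannot separate the classes of the periodic task into two point-like clusters. To compare the two training methods we therefore use the linear task, where it can. The oscillation is now supplied by the classifier.

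\textbf{Setting.} Both methods are run under the following conditions.

\medskip
\textbf{(C6)} The data come from the linear task.

\textbf{(C7)} The classifier is $C(f)=\sin\ip wf$. All initial entries of $A$ and $w$ are independent $N(0,1)$ variables.

\textbf{(C8)} The loss is the hinge loss, which here equals $1-yC(Ax)$.

\subsection{Features Obtained by Joint Optimization}

\begin{proposition}\label{prop:sine}
Under Assumption~\ref{ass} and \textup{(C6)--(C8)}, there are inverse-polynomial step sizes $\eta_A,\eta_w$ and polynomials $T,B$ for which joint optimization encrypts the features. W.h.p.\ the co-trained classifier is correct on every input.
\end{proposition}

\begin{proof}
Let $\theta=A^\top w$. Let $\theta^\star$ be the point of $\frac\pi2e_1+2\pi\Z^m$ nearest to $\theta^{(0)}$, and put $\psi=\theta-\theta^\star$. Then $yC(Ax)=\cos\ip\psi x$, so the risk is
\[
R(\psi)=1-\cos\psi_1\;\Pi(\psi_2,\dots,\psi_m).
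\]
On $(-\pi,\pi)^m$ define
\[
s_j=\sin^2(\psi_j/2),\qquad U_j=(1-s_1)^{-4}(1-s_j)^{-1},\qquad V=\sum_{j\ge2}(U_j-1).
\]
By Lemma~\ref{lem:pi},
\[
\ip{\nabla\log U_j}{\nabla R}=8\Pi s_1+2\Pi_j(1-2s_1)s_j\ge\Pi_j(4s_1+s_j)\ge d^{-4}(1-1/U_j).
\]
Thus $\ip{\nabla V}{\nabla R}\ge d^{-4}V$. Also $V\ge\sum_{j\ge1}\tan^2(\psi_j/2)\ge|\psi|^2/4$.

W.h.p.\ $|w_0|^2\in[d/2,2d]$. By \eqref{eq:wrap}, w.h.p.\ $\|\psi^{(0)}\|_\infty\le\pi-d^{-2}$, and so $V_0\le m(\pi d^2)^{10}\le d^{22}$. On the set $\{V\le d^{22}\}$ every $\cos(\psi_j/2)$ is at least $d^{-12}$. The first two derivatives of $V$ are therefore polynomially bounded within distance $d^{-12}$ of this set.

Fix a large integer $K$, and put $\eta_A=d^{-K}$, $T=d^{K+4}$ and $h=\eta_A|w_0|^2$. Every sample gradient in $\theta$ has norm at most $\sqrt m$. We next choose $B$ and $1/\eta_w$ to be sufficiently large polynomials. As in Step~2 above, the minibatch errors and the displacement of $w$ are then w.h.p.\ smaller than any prescribed inverse polynomial. So we can arrange that
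\[
\psi^{(t+1)}=\psi^{(t)}-h\nabla R(\psi^{(t)})+O(h^2),\qquad
A_T=A_0+\frac{w_0(\theta^{(T)}-\theta^{(0)})^\top}{|w_0|^2}+O(h).
\]
While $V_t\le d^{22}$, Taylor's theorem gives
\[
V_{t+1}\le(1-hd^{-4})V_t+h^2d^{O(1)}\le(1-hd^{-4})V_t+hd^{-144}.
\]
The second inequality holds for large $K$, because the exponent $O(1)$ does not depend on $K$. The iterates thus stay in the set, and $V_T\le d^{-140}+d^{22}e^{-d/2}$. Hence $|\psi^{(T)}|\le3d^{-70}$. Rounding changes $\ip{w_T}{A_Tx}$ by $O(dm\tau)$, so $yC_T(\hat Ax)=1-o(1)$ for every input.

The matrix $A_T$ is entrywise within $d^{-60}$ of $A^\star=A_0-w_0(\psi^{(0)})^\top/|w_0|^2$. This is an aliased matrix with key $\kappa=w_0$ and first column
\[
a_1=g_1-\{\ip{w_0}{g_1}-\pi/2\}\,w_0/|w_0|^2 .
\]
Among the conditions for admissibility, only the near-Gaussian law of $a_1$ needs an argument. Both $a_1$ and $g_1$ are rotation invariant. The squared norm of each is a $\chi^2_{d-1}$ variable plus an independent nonnegative variable of bounded mean. The $\chi^2_{d-1}$ density is unimodal with maximum $O(d^{-1/2})$, so the two laws differ by $O(d^{-1/2})$ in total variation. Lemma~\ref{lem:key} completes the proof.
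\end{proof}

\subsection{Features Obtained by FOCA}

The next statement concerns the FOCA iteration itself. It needs neither an optimality hypothesis nor a hardness assumption.

\begin{proposition}\label{prop:foca}
Under \textup{(C6)--(C8)}, run FOCA for $T=\lceil3\log_2d\rceil$ iterations with step size $\lambda$, where $\lambda$ and $B$ are sufficiently large polynomials. W.h.p.\ there is a vector $\mu\ne0$ such that
\[
|\hat Ax-y\mu|\le|\mu|/d\qquad\text{for every }(x,y).
\]
Consequently, for any one positive feature $f_+$, the classifier with $w=f_+/|f_+|^2$ has zero error.
\end{proposition}

\begin{proof}
Write $\chi=yx=(1,yz)$, so the loss is $1-\sin\ip w{A\chi}$. Let $\chi_+$ and $\chi_-$ come from the small batch. Every stationary point $w$ of the regularized batch loss satisfies
\[
\lambda w=\tfrac12\sum_\pm\cos\ip w{A\chi_\pm}\,A\chi_\pm .
\]
Hence $|\ip w{A\chi}|\le m\|A\|^2/\lambda$ for every input. The extractor update adds $\lambda w\,\hat\E_t[\cos\ip w{A\chi}\,\chi]^\top$, and $\E\chi=e_1$. With $\bar\chi_t=(\chi_++\chi_-)/2$, we get w.h.p.\ for all $t<T$
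\[
A_{t+1}=A_t(I+\bar\chi_te_1^\top+E_t),\qquad\|E_t\|=O\big(m^2\|A_t\|^2/\lambda+mB^{-1/3}\big).
\]
The first entry of $\bar\chi_t$ is $1$, so $(I+ve_1^\top)(I+\bar\chi_te_1^\top)=I+(2v+\bar\chi_t)e_1^\top$. A product of $k\le T$ consecutive unperturbed factors is therefore $I+ve_1^\top$, with $v_1=2^k-1$ and $|v|\le(2^k-1)\sqrt m$. Its norm is at most $M=2^T\sqrt m$, which is polynomial in $d$.

If all $\|E_t\|\le\epsilon$, the perturbed and unperturbed products differ by at most $M((1+M\epsilon)^T-1)$. W.h.p.\ $\|A_0\|_F\le2\sqrt{dm}$. For large polynomials $\lambda$ and $B$, induction then gives $\|A_t\|\le2M\|A_0\|$ and
\[
\|A_T-A_0(I+ve_1^\top)\|\le1/m,
\]
where $v$ belongs to the full product.

Put $\mu=A_0(e_1+v)$. The vector $v$ is independent of $A_0$, and $|e_1+v|\ge2^T\ge d^3$. So w.h.p.\ $|\mu|\ge d^{7/2}/2$. For every input,
\[
|\hat Ax-y\mu|\le|A_0(0,z)|+1=O(d^2)\le|\mu|/d .
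\]
Finally $\ip{f_+}{\hat Ax}/|f_+|^2=y+O(1/d)$, and the sine of this number has sign $y$.
\end{proof}

\textbf{Source of the difference.} Joint optimization keeps one random vector of large norm throughout training, and that vector becomes the key. FOCA replaces it in every iteration by a small-norm classifier that anyone can compute from two labeled features. The proof uses the norm regularization, and we do not claim that FOCA is the only way to avoid encryption.

\section{Conclusion}

We proved that fragile co-adaptation can be a computational barrier. Under a standard lattice assumption, plain SGD from a random initialization can produce features on which the co-trained classifier is almost always right, while no efficient replacement beats a coin toss. The success of end-to-end training therefore does not imply that its features can be reused, even for the same task. Likewise, the failure of every efficient probe does not imply that a layer lacks the information that the next layer uses. On a linearly separable task we also proved that classifier anonymization avoids the barrier.

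The results are existence statements, and their scope is limited in several ways. The tasks are designed, the extractor is linear, the classifier reads a single projection of the features, and the polynomials are very large. The step sizes make $w$ move much more slowly than $A$. In Proposition~\ref{prop:main} the error rate tends to zero while the outputs stay small, so the loss is not minimized. The attacker's advantage is shown to vanish, but not to be cryptographically negligible. Whether the co-adaptation seen on natural images has a computational component of this kind remains open.

\end{document}
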